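\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{ex}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lim}{Lim}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}
\title{Necessary and sufficient conditions for the approximation\\ of probability density functions by location-scale finite mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Location-scale finite mixtures of a continuous probability density function (PDF) $g$ approximate every continuous PDF uniformly on compact sets. We determine all PDFs $g$, continuous or not, with this property. We show that the property survives restriction to every dense set of parameters exactly when $g$ is locally Riemann integrable, up to a null set. We then determine which parameter sets suffice. For a class of kernels that includes the Gaussian, Laplace and Student PDFs, a separated set of location-scale pairs gives uniform approximation if and only if $\sum g((x-\mu)/\sigma)$ diverges at every $x$, and gives $\LL_p$ approximation if and only if this series diverges almost everywhere. Both criteria have versions for arbitrary parameter sets.
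\end{abstract}

\section{Introduction}

Let $|\cdot|$ be the Euclidean norm and $\lambda$ the Lebesgue measure on $\R^n$. Write $\B(x,r)$ for the open ball, $\B_r=\B(0,r)$, and $\one_{\mathbb{X}}$ for the indicator of a set $\mathbb{X}$. The Lebesgue spaces are denoted by $\LL_p$, the compactly supported continuous functions by $\mathcal{C}_c$, and convolution by $\star$. A probability density function (PDF) is a measurable $f\ge0$ with $\int f\dd\lambda=1$.

Put $\R_+=(0,\infty)$ and $\HH=\R^n\times\R_+$. For a function $u$ and a parameter $\theta=(\mu,\sigma)\in\HH$, define
\[
u_\sigma=\sigma^{-n}u(\cdot/\sigma),\qquad u_\theta=u_\sigma(\cdot-\mu).
\]
Given a PDF $g$, called the kernel, and a nonempty set $\Theta\subset\HH$, the finite mixtures with parameters in $\Theta$ form the class
\[
\mathcal{M}^g_\Theta=\Big\{\sum_{i=1}^m c_ig_{\theta_i}:\ m\in\mathbb{N},\ \theta_i\in\Theta,\ c_i\ge0,\ \sum_{i=1}^m c_i=1\Big\}.
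\]
The statistical uses of these classes are surveyed in \citet{Lindsay} and \citet{MP}. We study two properties of the pair $(g,\Theta)$, where $1\le p<\infty$.
\begin{itemize}
\item[(U)] For each continuous PDF $f$ and compact $\K\subset\R^n$, some sequence $\{h_m\}\subset\mathcal{M}^g_\Theta$ satisfies $\|f-h_m\|_{\LL_\infty(\K)}\to0$.
\item[(L$_p$)] For each PDF $f\in\LL_p$, some sequence $\{h_m\}\subset\mathcal{M}^g_\Theta$ satisfies $\|f-h_m\|_{\LL_p}\to0$.
\end{itemize}
When $g$ is continuous, the essential supremum in (U) can be replaced by the supremum, since $\K$ can be enlarged to a closed ball. Extending \citet{N20}, \citet{N23} obtained the following result.

\begin{thm}[\citealp{N23}, Theorem 2]\label{thm:old}
Let $g$ be a PDF.
\begin{itemize}
\item[(a)] If $g$ is continuous, then $(g,\HH)$ has property {\rm(U)}.
\item[(b)] If $g\in\LL_\infty$, then $(g,\HH)$ has property {\rm(L$_p$)} for all $p\in[1,\infty)$.
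\end{itemize}
\end{thm}

Later work has supplied rates \citep{N25} and treated the Kullback--Leibler divergence \citep{N26}. The weakest hypothesis in (b) is also known. By \citet[Lemma 3]{N23} for $p=1$ and \citet[Lemma 1]{N25} for $p>1$, it is enough that $g\in\LL_p$, and this is plainly necessary.

We improve Theorem \ref{thm:old} in two other respects. Theorem \ref{thm:kernel} replaces continuity in (a) by a condition that is necessary and sufficient, among all PDFs. Theorem \ref{thm:param} replaces $\HH$, in both (a) and (b), by an arbitrary set $\Theta$. Under mild regularity of the kernel, it gives necessary and sufficient conditions on $\Theta$.

The closest precedents for Theorem \ref{thm:param} are in potential theory. \citet{HL} characterised the families of Poisson kernels of the disc whose positive sums represent all positive continuous functions. \citet{Gardiner} treated the ball, and \citet{GP} treated Poisson, Green and Martin kernels of more general domains. For the multivariate Cauchy PDF, Theorem \ref{thm:param}(a) is the half-space form of the Hayman--Lyons criterion. Our proof uses no differential equation, symmetry or doubling property, so it also applies to light-tailed kernels such as the Gaussian. The case $p=1$ of Theorem \ref{thm:param}(b) goes back to \citet{Bonsall} for the Poisson kernel and to \citet{R94} for the Gaussian kernel, and we follow their use of duality. \citet{R96} studies a related problem for the heat equation through minimal thinness. For general kernels, \citet{BL} give sufficient conditions for lattices of parameters to span $\LL_p$.

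As for Theorem \ref{thm:kernel}, almost everywhere continuous kernels appear in the sufficient conditions of \citet{DW} for uniform consistency of kernel estimators and of \citet{PS} for $\LL_p$ approximation with signed weights. The sufficiency half of Theorem \ref{thm:kernel}(b) is of the same kind; our contribution there is the converse. The link between uniform averaging and invariant means, which underlies part (a), is due to \citet{Lorentz}; see also \citet{DM}. The study of Riemann measurability through translates and invariant means, which guides part (c) and Example \ref{ex:wild}, is due to \citet{T81,T82}.

Section \ref{sec:main} states the results and gives examples. Section \ref{sec:prelim} contains the lemmas, and Section \ref{sec:proof} the proofs of the main results. Standard facts are collected in Appendix \ref{sec:app}.

\section{Main results}\label{sec:main}

Let $\mathcal{E}$ be the space of essentially bounded, compactly supported functions, identified when they agree almost everywhere (a.e.). An \emph{invariant integral} is a positive, translation invariant, linear functional $I$ on $\mathcal{E}$ with $I(\one_{[0,1)^n})=1$. Countable additivity is not required, and the Lebesgue integral is not the only example \citep[cf.][]{Rudin}. Call a function \emph{locally Riemann integrable} if it is locally bounded and continuous at almost every point.

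\begin{thm}\label{thm:kernel}
Let $g$ be any PDF.
\begin{itemize}
\item[(a)] The pair $(g,\HH)$ has property {\rm(U)} if and only if $g$ is essentially bounded on bounded sets and every invariant integral $I$ satisfies
\begin{equation}\label{eq:inv}
\liminf_{\sigma\to0}I(\one_{\B_1}g_\sigma)\le1\le\limsup_{\sigma\to0}I(\one_{\B_1}g_\sigma).
\end{equation}
\item[(b)] The pair $(g,\Theta)$ has property {\rm(U)} for every dense $\Theta\subset\HH$ if and only if $g$ agrees a.e.\ with a locally Riemann integrable function. If $g$ itself is locally Riemann integrable, the mixtures can be chosen to have equal weights and to converge in the supremum norm on $\K$.
\item[(c)] Suppose that $g$ agrees a.e.\ with no locally Riemann integrable function. Let $\sigma_1,\sigma_2,\dots$ be any positive numbers, and let $\mu_1,\mu_2,\dots$ be independent random vectors that have PDFs. Then, almost surely, {\rm(U)} fails for $\Theta=\{(\mu_i,\sigma_i):i\in\mathbb{N}\}$.
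\end{itemize}
\end{thm}

\begin{ex}\label{ex:wild}
If $g$ is uniform on a compact nowhere dense set of positive measure, every finite mixture vanishes on a dense open set. So boundedness and compact support do not imply (U). On the other hand, let $\mathbb{Q}_0=[0,1)^n$, let $v$ be any measurable function with $0\le v\le\one_{\mathbb{Q}_0}$, and put $g=v+(\one_{\mathbb{Q}_0}-v)(\cdot-e_1)$, where $e_1$ is the first coordinate vector. Translation invariance gives $I(g_\sigma)=I((\one_{\mathbb{Q}_0})_\sigma)=1$, so $(g,\HH)$ has property (U). Thus (U) forces no local regularity beyond boundedness, and the kernels in (b) form a strictly smaller class than those in (a).
\end{ex}

We turn to parameter sets. Call a PDF $g$ \emph{regular} if it is uniformly H\"older continuous and there are $\beta>n$ and $D\ge1$ such that
\begin{equation}\label{eq:reg}
g(y)\le D\,g(z)\Big(\frac{1+|z|}{|y|}\Big)^{\beta}\qquad\text{whenever }|y|\ge D(1+|z|).
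\end{equation}
Condition \eqref{eq:reg} holds if $g$ has compact support. It holds if $g$ is comparable to $(1+|x|)^{-\beta}$. It also holds if $ce^{-a|x|^\kappa}\le g(x)\le Ce^{-b|x|^\kappa}$ for positive constants $a,b,c,C,\kappa$. In particular, the Gaussian, Laplace, logistic, Student and Epanechnikov PDFs are regular.

For $j\ge0$, the $j$th \emph{layer} of $\Theta$ is $\Theta_j=\{\theta\in\Theta:2^{-j-1}<\sigma\le2^{-j}\}$. A \emph{box} is a set $\mathbb{Q}\times(2^{-j-1},2^{-j}]$, where $j\ge0$ and $\mathbb{Q}$ is a half-open dyadic cube of side $2^{-j}$. A family $(w_\theta)_{\theta\in\Theta}$ of nonnegative numbers is \emph{admissible} if it vanishes for $\sigma>1$ and its sum over each box is at most $1$. The set $\Theta$ is \emph{separated} if its scales are at most $1$ and the number of its points in a box is bounded. Finally, $x\in\R^n$ is a \emph{nontangential limit} of $\Theta$ if there are $(\mu_i,\sigma_i)\in\Theta$ with $\sigma_i\to0$ and $\sup_i|x-\mu_i|/\sigma_i<\infty$.

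\begin{thm}\label{thm:param}
Let $g$ be a PDF and let $\Theta\subset\HH$ be any nonempty set.
\begin{itemize}
\item[(a)] If $g$ is regular, then $(g,\Theta)$ has property {\rm(U)} if and only if some admissible family satisfies
\begin{equation}\label{eq:div}
\sum_{\theta\in\Theta}w_\theta\,g\Big(\frac{x-\mu}{\sigma}\Big)=\infty\qquad\text{for every }x\in\R^n.
\end{equation}
\item[(b)] Let $p\in[1,\infty)$, $\mathbb{D}_0=\B_1$ and $\mathbb{D}_j=\B_{2^j}\setminus\B_{2^{j-1}}$ for $j\ge1$. Suppose that
\begin{equation}\label{eq:tail}
\sum_{j\ge0}2^{jn(1-1/p)}\|g\|_{\LL_p(\mathbb{D}_j)}<\infty.
\end{equation}
Then $(g,\Theta)$ has property {\rm(L$_p$)} if and only if almost every $x$ is a nontangential limit of $\Theta$. The necessity holds without \eqref{eq:tail}.
\end{itemize}
\end{thm}

Every PDF satisfies \eqref{eq:tail} when $p=1$, and every regular PDF satisfies it for all $p$. For separated sets, a single series decides both properties.

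\begin{cor}\label{cor}
Let $g$ be regular, let $\Theta$ be separated, and put $\Phi(x)=\sum_{\theta\in\Theta}g((x-\mu)/\sigma)$. Then {\rm(U)} holds if and only if $\Phi=\infty$ everywhere. For each $p\in[1,\infty)$, {\rm(L$_p$)} holds if and only if $\Phi=\infty$ almost everywhere.
\end{cor}

\begin{ex}
At each scale $2^{-j}$, $j\ge0$, allow only the locations $2^{-j}a_j(\Z+\frac12)^n$, where $a_j\ge1$. Every point is within $2^{-j}a_j\sqrt n/2$ of such a location, and the origin is at exactly this distance. For the standard Gaussian kernel, the $j$th layer therefore contributes at least $ce^{-na_j^2/8}$ to $\Phi(x)$, and at most $Ce^{-na_j^2/8}$ to $\Phi(0)$. Hence (U) holds if and only if $\sum_je^{-na_j^2/8}=\infty$. For the Student kernel with $\nu$ degrees of freedom, the same reasoning gives the condition $\sum_ja_j^{-n-\nu}=\infty$.
\end{ex}

\begin{ex}
The tail assumptions \eqref{eq:reg} and \eqref{eq:tail} cannot be deleted. Let $n=1$ and $y_j=2^{j^2+2}$, and let $\varphi$ be a smooth PDF that is positive exactly on $(-1,1)$. The PDF
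\[
g=\tfrac12\varphi+\sum_{j\ge1}2^{-j-1}\varphi(\cdot-y_j)
\]
is bounded and Lipschitz. For each $j\ge1$ and $\mu\in y_j^{-1}\Z$, put $(\mu,\sigma)$ into $\Theta$, where $\sigma=-\mu/y_j$ if $\mu\in[-4,-1]$ and $\sigma=1/y_j$ otherwise. Then $\Theta$ is separated, every point is a nontangential limit, and $\Phi\equiv\infty$. The function
\[
v=\one_{[-3,-2]}-\sum_{j\ge1}2^{j+1}\one_{[-4/y_j,\,4/y_j]}
\]
has compact support and lies in $\LL_q$ for all $q\in[1,\infty)$. If $\mu\in[-4,-1]$, the $j$th bump of $g_\theta$ lies in $[-4/y_j,4/y_j]$, so $\int vg_\theta\dd\lambda\le0$. Otherwise the bump of mass $1/2$ misses $[-3,-2]$, so $\int vg_\theta\dd\lambda\le1/2$. For a continuous PDF $f$ supported in $[-3,-2]$, we get $\int v(f-h)\dd\lambda\ge1/2$ for all $h\in\mathcal{M}^g_\Theta$. So (U) fails, and (L$_p$) fails for every $p>1$.
\end{ex}

\section{Technical preliminaries}\label{sec:prelim}

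We take $g$ to be Borel when only its a.e.\ class matters, and we fix $R_0\ge1$ with $\int_{\B_{R_0}}g\dd\lambda\ge1/2$. A \emph{positive sum} is a finite linear combination of the $g_\theta$, $\theta\in\Theta$, with nonnegative coefficients.

Two reductions will be used when verifying (U). First, we may assume $f\in\mathcal{C}_c$, because cutting off a continuous PDF far away and renormalising changes it arbitrarily little on $\K$. Second, it is enough to approximate by positive sums whose integrals tend to $1$, because these can be renormalised.

\subsection{Localisation of components}

\begin{lem}\label{lem:loc}
There is $\Gamma\ge2$, depending only on $g$, with the following property. Let $f$ be a PDF that vanishes outside $\B(x_0,\eta)$, and let $h=\sum_ic_ig_{\theta_i}$ be a mixture. Then the components with $\sigma_i+|\mu_i-x_0|>\Gamma\eta$ have total weight at most $2\lambda(\B_\eta)\|f-h\|_{\LL_\infty(\B(x_0,\eta))}$.
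\end{lem}

\begin{proof}
Choose $r_0>0$ so that $g$ has mass at most $1/2$ on each ball of radius $r_0$. The mass of $g_\theta$ on $\B(x_0,\eta)$ equals that of $g$ on $\B((x_0-\mu)/\sigma,\eta/\sigma)$. If it exceeds $1/2$, the latter ball has radius greater than $r_0$ and meets $\B_{R_0}$. Then $\sigma<\eta/r_0$ and $|x_0-\mu|\le\eta+R_0\sigma$, so $\sigma+|\mu-x_0|\le\Gamma\eta$ with $\Gamma=2+(1+R_0)/r_0$. If $b$ is the weight to be bounded, it follows that $\int_{\B(x_0,\eta)}(f-h)\dd\lambda\ge b/2$.
\end{proof}

\begin{lem}\label{lem:test}
Suppose that $(g,\Theta)$ has property {\rm(U)}. For each $\epsilon\in(0,1)$ there are a continuous PDF $f$, vanishing outside $\B_1$, and $h=\sum_ic_ig_{\theta_i}\in\mathcal{M}^g_\Theta$, with all $c_i>0$, such that
\[
\|f-h\|_{\LL_\infty(\B_2)}\le\epsilon\qquad\text{and}\qquad\sum_{i\in\mathcal{N}}c_i\ge1-\epsilon,\quad\text{where }\mathcal{N}=\{i:\sigma_i+|\mu_i|\le\epsilon\}.
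\]
Moreover, $g$ is essentially bounded on bounded sets.
\end{lem}

\begin{proof}
Apply (U) and Lemma \ref{lem:loc} with $x_0=0$ and $\eta=\epsilon/\Gamma$. For $i\in\mathcal{N}$ we have $c_ig_{\theta_i}\le f+\epsilon$ a.e.\ on $\B(\mu_i,1)\subset\B_2$. Hence $g$ is essentially bounded on $\B_{1/\epsilon}$.
\end{proof}

\subsection{Invariant integrals}

Let $\Delta$ be the counting measure on $\Z^n$. A \emph{comb} is a measure $\rho=\tau\star\Delta$, where $\tau$ is a finitely supported probability measure. If $\tau'$ is another such measure, we call $\tau'\star\rho$ a \emph{refinement} of $\rho$. Any two combs have a common refinement, and refinement does not increase $\esssup(u\star\rho)$. Define
\[
P(u)=\inf_\rho\ \esssup(u\star\rho),\qquad u\in\mathcal{E}.
\]

\begin{lem}\label{lem:inv}
\begin{itemize}
\item[(i)] Invariant integrals agree with the Lebesgue integral on compactly supported Riemann integrable functions. If $I$ is an invariant integral and $s>0$, so is $u\mapsto I(u_s)$.
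\item[(ii)] The functional $P$ is finite, monotone and sublinear, and $P(u_s)=P(u)$ for all $s>0$.
\item[(iii)] For each nonempty convex $\mathcal{F}\subset\mathcal{E}$, some invariant integral $I$ satisfies $\inf_{\mathcal{F}}I=\inf_{\mathcal{F}}P$.
\end{itemize}
\end{lem}

\begin{proof}
The cube $\mathbb{Q}_0=[0,1)^n$ is a disjoint union of $N^n$ translates of $[0,1/N)^n$, so an invariant integral gives each such translate the value $N^{-n}$. Squeezing between step functions proves the first claim in (i), and the second follows from it.

The function $u\star\rho$ is periodic and essentially bounded, with mean $\int u\dd\lambda$ over $\mathbb{Q}_0$. Thus $P$ is finite. It is clearly monotone and positively homogeneous, and common refinements show that it is subadditive.

We claim that a linear functional $I$ is an invariant integral if and only if $I\le P$. Suppose $I\le P$. Positivity follows from $P(-u)\le0$ for $u\ge0$, and the normalisation from $P(\pm\one_{\mathbb{Q}_0})=\pm1$. Taking $\tau$ uniform on $\{0,t,\dots,(N-1)t\}$, telescoping, and letting $N\to\infty$ gives $P(\pm[u-u(\cdot-t)])\le0$. So $I$ is translation invariant. Conversely, let $I$ be an invariant integral. Cutting $u\star\tau$ along the integer cubes and translating the pieces into $\mathbb{Q}_0$ gives
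\[
I(u)=I(u\star\tau)=I\big(\one_{\mathbb{Q}_0}\,(u\star\rho)\big)\le\esssup(u\star\rho).
\]

The claim and Lemma \ref{lem:MO} give (iii). Taking $\mathcal{F}=\{u\}$ shows that $P(u)=\max_II(u)$. By (i), $P(u_s)\le P(u)$, and the reverse inequality follows on dilating by $1/s$.
\end{proof}

\subsection{Translates in general position}

For a locally essentially bounded $u$, define the envelopes
\[
u^*(x)=\lim_{r\to0}\ \esssup_{\B(x,r)}u,\qquad u_*=-(-u)^*.
\]
They are upper and lower semicontinuous, respectively. We have $u_*\le u^*$ everywhere, and $u_*\le u\le u^*$ at Lebesgue points. The next lemma says that the discontinuities of translates in general position cannot cancel.

\begin{lem}\label{lem:gen}
Let $u_1,\dots,u_m$ be locally essentially bounded Borel functions. Almost every $(\mu_1,\dots,\mu_m)\in(\R^n)^m$ has the following property. Whenever $c_1,\dots,c_m>0$, $f$ is continuous, $\mathbb{V}$ is open, and $\sum_ic_iu_i(\cdot-\mu_i)\le f$ a.e.\ on $\mathbb{V}$, we also have $\sum_ic_iu_i^*(\cdot-\mu_i)\le f$ a.e.\ on $\mathbb{V}$.
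\end{lem}

\begin{proof}
We first prove a statement about sets. Let $\mathbb{A}_0,\dots,\mathbb{A}_m\subset\R^n$ be Borel. Let $\mathbb{F}_i$ be the closed set of points all of whose neighbourhoods meet $\mathbb{A}_i$ in positive measure. Write $\mathrm{vol}$ for the Lebesgue measure on any power of $\R^n$, and $\bar x=(x,\dots,x)$. The Borel set
\[
\mathbb{W}=\Big\{t\in(\R^n)^{m+1}:\lambda\Big(\bigcap_{i=0}^m(\mathbb{A}_i-t_i)\Big)=0\Big\}
\]
is invariant under all diagonal shifts $t\mapsto t+\bar x$. By Tonelli's theorem, each Borel set $\Pi$ satisfies
\begin{equation}\label{eq:ton}
\int_{\mathbb{W}}\lambda\{x:t+\bar x\in\Pi\}\dd t=\int_{\R^n}\mathrm{vol}(\mathbb{W}\cap\Pi)\dd x.
\end{equation}
In particular, $\mathbb{W}\cap\prod_i\mathbb{A}_i$ is null.

Suppose that $\mathbb{W}\cap(\mathbb{A}_0\times\mathbb{Y})$ is null, for a bounded Borel set $\mathbb{Y}\subset(\R^n)^m$. The section of $\mathbb{W}$ at $t_0=s$ is $\mathbb{W}_0+\bar s$, where $\mathbb{W}_0$ is the section at $0$. The function $s\mapsto\mathrm{vol}((\mathbb{W}_0+\bar s)\cap\mathbb{Y})$ is continuous by Lemma \ref{lem:std}(i). It vanishes a.e.\ on $\mathbb{A}_0$, hence everywhere on $\mathbb{F}_0$. So $\mathbb{W}\cap(\mathbb{F}_0\times\mathbb{Y})$ is null. By exhaustion, the same implication holds for unbounded $\mathbb{Y}$.

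Applying this argument to each coordinate in turn shows that $\mathbb{W}\cap\prod_i\mathbb{F}_i$ is null. By \eqref{eq:ton}, $\bigcap_i(\mathbb{F}_i-t_i)$ is then null for almost all $t\in\mathbb{W}$. The exceptional set is invariant under diagonal shifts, so its section at $t_0=0$ is also null. Thus, for almost every $(\mu_1,\dots,\mu_m)$,
\begin{equation}\label{eq:sets}
\lambda\Big(\mathbb{F}_0\cap\bigcap_{i=1}^m(\mathbb{F}_i+\mu_i)\Big)>0\quad\Longrightarrow\quad\lambda\Big(\mathbb{A}_0\cap\bigcap_{i=1}^m(\mathbb{A}_i+\mu_i)\Big)>0.
\end{equation}

Fix $(\mu_1,\dots,\mu_m)$ such that \eqref{eq:sets} holds whenever $\mathbb{A}_0$ is a ball with rational centre and radius and $\mathbb{A}_i=\{u_i>a_i\}$ with $a_i$ rational. Suppose that $\sum_ic_iu_i^*(x-\mu_i)>f(x)$ on a subset of $\mathbb{V}$ of positive measure. For each such $x$ there are a rational ball $\mathbb{A}_0\subset\mathbb{V}$ containing $x$ and rationals $a_i<u_i^*(x-\mu_i)$ with $\sum_ic_ia_i>\sup_{\mathbb{A}_0}f$. One of these countably many choices serves a set of $x$ of positive measure, and for it the left side of \eqref{eq:sets} holds. On the set on the right side, $\sum_ic_iu_i(\cdot-\mu_i)>f$. This proves the contrapositive of the required property.
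\end{proof}

\subsection{A covering lemma for regular kernels}

Write $k_\theta(x)=g((x-\mu)/\sigma)=\sigma^ng_\theta(x)$. For regular $g$, continuity and \eqref{eq:reg} with $z=0$ give
\begin{equation}\label{eq:decay}
g(y)\le C(1+|y|)^{-\beta}.
\end{equation}
Here and below, $C$ and $C'$ denote constants that depend only on $g$ and $n$.

\begin{lem}\label{lem:layer}
Let $g$ be regular. There are $C\ge1$ and $\gamma>0$ such that, for all admissible $w$, all $x,x'\in\R^n$ and all $\ell,r>0$,
\begin{align}
\sum_{\theta\in\Theta_j}w_\theta k_\theta(x)&\le C&&(j\ge0),\label{eq:one}\\
\sum_{j:\,2^{-j}\le\ell}\ \sum_{\theta\in\Theta_j,\ |\mu-x|\ge r}w_\theta k_\theta(x)&\le C(\ell/r)^{\beta-n},\label{eq:far}\\
\sum_{j:\,2^{-j}\ge\ell}\ \sum_{\theta\in\Theta_j}w_\theta|k_\theta(x)-k_\theta(x')|&\le C(|x-x'|/\ell)^{\gamma},\label{eq:hold}\\
\sum_{\theta=(\mu,\sigma)\in\Theta_j}w_\theta k_{\theta'}(\mu)&\le C2^{(j-i)n}&&(\theta'\in\Theta_i,\ i\le j).\label{eq:cross}
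\end{align}
\end{lem}

\begin{proof}
For $\theta\in\Theta_j$, \eqref{eq:decay} gives $k_\theta(x)\le C(1+2^j|x-\mu|)^{-\beta}$. Summing box by box, we obtain
\begin{equation}\label{eq:shell}
\sum_{\theta\in\Theta_j,\ |\mu-x|\ge t2^{-j}}w_\theta k_\theta(x)\le C(1+t)^{n-\beta},\qquad t\ge0.
\end{equation}
The choice $t=0$ gives \eqref{eq:one}. The choice $t=2^jr$ and a geometric series give \eqref{eq:far}.

Let $\alpha$ be the H\"older exponent of $g$, and put $\gamma=\alpha(1-n/\beta)$ and $s=2^j|x-x'|$. We show that the inner sum in \eqref{eq:hold} is at most $Cs^\gamma$. For $s>1$ this follows from \eqref{eq:one}. For $0<s\le1$, take $t=2s^{-\alpha/\beta}$. The terms with $|\mu-x|<t2^{-j}$ contribute at most $Ct^ns^\alpha$. The others contribute at most $Ct^{n-\beta}$, by \eqref{eq:shell} at $x$ and at $x'$. Both bounds are of order $s^\gamma$, and summing over $j$ gives \eqref{eq:hold}.

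Finally, the points of $\Theta_j$ located in one dyadic cube of side $2^{-i}$ have total weight at most $2^{(j-i)n}$. Summing \eqref{eq:decay} over these cubes gives \eqref{eq:cross}.
\end{proof}

The following lemma is the main step towards Theorem \ref{thm:param}(a). It extracts from a divergent series a finite part that is bounded both above and below.

\begin{lem}\label{lem:cover}
Let $g$ be regular, and suppose that an admissible $w$ satisfies \eqref{eq:div}. There is $C_0\ge1$, depending only on $g$ and $n$, with the following property. For each nonempty compact $\mathbb{E}\subset\R^n$ and $\delta>0$, there is a positive sum $S$, using only parameters with $\sigma\le\delta$ and $\dist(\mu,\mathbb{E})<\delta$, such that
\[
S\ge1\text{ on }\mathbb{E},\qquad S\le C_0\text{ on }\R^n,\qquad S(x)\le\delta\text{ if }\dist(x,\mathbb{E})\ge2\delta.
\]
\end{lem}

\begin{proof}
In this proof, $C$ is the fixed constant of Lemma \ref{lem:layer}. Choose in turn $A_1,A_2\ge1$ and $L\in\mathbb{N}$ such that
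\[
CA_1^{-\gamma}\le\tfrac14,\qquad C(A_1/A_2)^{\beta-n}\le\tfrac14,\qquad2^{L-1}\ge D(A_1+A_2+1).
\]
These depend only on $g$ and $n$. Choose $j_0\ge0$ with $2^{-j_0}\le\delta$ and $4C(2^{-j_0}/\delta)^{\beta-n}\le\delta$. Call $\theta\in\Theta_j$ a \emph{candidate} if $j\ge j_0$, $w_\theta>0$ and $\dist(\mu,\mathbb{E})<\delta$. There are countably many candidates. Divide them into $L$ classes according to the residue of $j$ modulo $L$. Steps 1--3 concern one fixed class.

\emph{Step 1: selection.} Process the layers in increasing order of $j$. Let $T_{<j}$ be the sum of $w_{\theta'}k_{\theta'}$ over the candidates accepted in layers before $j$. Accept a candidate $\theta=(\mu,\sigma)\in\Theta_j$ if $T_{<j}(\mu)\le1$, and reject it otherwise. Let $T$ be the sum of $w_\theta k_\theta$ over all accepted candidates.

\emph{Step 2: $T$ is bounded.} Suppose $T(x)>2$, and let $i$ be the first index with $T_{<i+1}(x)>2$. By \eqref{eq:one}, $T_{<i+1}(x)\le2+C$. By \eqref{eq:hold}, $T_{<i+1}>1$ on $\B(x,c2^{-i})$, where $c=C^{-1/\gamma}$. So no candidate located in this ball is accepted after layer $i$. By \eqref{eq:far}, the later layers contribute at most $Cc^{n-\beta}$ at $x$. Hence $T\le C_1:=2+C+Cc^{n-\beta}$ everywhere.

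\emph{Step 3: if $T(x)\le1/4$, then $\sum w_\theta k_\theta(x)$ converges over the whole class.} Let $\theta=(\mu,\sigma)\in\Theta_j$ be rejected, and put $d=|\mu-x|$. Then $T_{<j}(\mu)>1$, so $d>0$. Split the accepted $\theta'=(\mu',\sigma')\in\Theta_i$, $i<j$, into three groups.
\begin{itemize}
\item Those with $2^{-i}\ge A_1d$ contribute at most $T(x)+CA_1^{-\gamma}\le1/2$ to $T_{<j}(\mu)$, by \eqref{eq:hold}.
\item Those with $2^{-i}<A_1d$ and $|\mu'-\mu|\ge A_2d$ contribute at most $1/4$, by \eqref{eq:far} at the point $\mu$.
\item The rest satisfy $2^{-i}<A_1d$ and $|\mu'-\mu|<A_2d$. We write $\theta'\prec\theta$ for these.
\end{itemize}
It follows that
\begin{equation}\label{eq:block}
1\le4\sum_{\theta'\prec\theta}w_{\theta'}k_{\theta'}(\mu).
\end{equation}
For $\theta'\prec\theta$, put $y=(x-\mu)/\sigma$ and $z=(x-\mu')/\sigma'$. Since $j-i\ge L$,
\[
\frac{1+|z|}{|y|}=\frac{\sigma'+|x-\mu'|}{d}\cdot\frac{\sigma}{\sigma'}\le(A_1+A_2+1)2^{1-(j-i)}\le\frac1D.
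\]
Thus \eqref{eq:reg} gives $k_\theta(x)\le C'2^{-(j-i)\beta}k_{\theta'}(x)$. Multiply \eqref{eq:block} by $w_\theta k_\theta(x)$, sum over the rejected $\theta$, and exchange the order of summation. Using \eqref{eq:cross}, we get
\begin{align*}
\sum_{\theta\text{ rejected}}w_\theta k_\theta(x)
&\le4C'\sum_i\sum_{\substack{\theta'\in\Theta_i\\ \text{accepted}}}w_{\theta'}k_{\theta'}(x)\sum_{j>i}2^{-(j-i)\beta}\sum_{\theta\in\Theta_j}w_\theta k_{\theta'}(\mu)\\
&\le4CC'\,T(x)\sum_{l\ge1}2^{-l(\beta-n)}<\infty.
\end{align*}
The accepted candidates contribute $T(x)$, so the claim follows.

\emph{Step 4: conclusion.} Let $x\in\mathbb{E}$. By \eqref{eq:one} and \eqref{eq:far}, the parameters that are not candidates contribute a finite amount to \eqref{eq:div}. So the series diverges over at least one class, and by Step 3 that class has $T(x)>1/4$. The sum of the $L$ functions $T$ therefore exceeds $1/4$ on $\mathbb{E}$, and it is at most $LC_1$ everywhere. Its terms are continuous and nonnegative, so by compactness a finite subsum exceeds $1/4$ on $\mathbb{E}$. Let $S$ be four times this subsum, and $C_0=4LC_1$. If $\dist(x,\mathbb{E})\ge2\delta$, all candidates have $|\mu-x|\ge\delta$, and $S(x)\le\delta$ by \eqref{eq:far} and the choice of $j_0$.
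\end{proof}

\section{Proofs of main results}\label{sec:proof}

\subsection{Proof of Theorem \ref{thm:kernel} (a)}

\emph{Sufficiency.} Since $\one_{\B_r}g_\sigma=(\one_{\B_1}g_{\sigma/r})_r$, Lemma \ref{lem:inv}(i) shows that \eqref{eq:inv} holds with any $\B_r$ in place of $\B_1$. Fix a PDF $f\in\mathcal{C}_c$, a compact $\K$ and $\epsilon\in(0,1)$. Choose $0<\delta<R$ such that $\K-\supp f\subset\B_R$, and $|f(x)-f(y)|\le\epsilon$ whenever $|x-y|<\delta$.

Apply Lemma \ref{lem:inv}(iii) to the convex hull of $\{-\one_{\B_\delta}g_\sigma:\sigma\le1\}$. By the right inequality in \eqref{eq:inv}, there is a convex combination $G'=\sum_ia_ig_{s_i}$, with all $s_i\le1$, such that $P(-\one_{\B_\delta}G')<-1+\epsilon$. Put $R'=R/\min_is_i$. In the same way, the left inequality yields a convex combination $G''=\sum_lb_lg_{t_l}$, with all $t_l\le1$, such that $P(\one_{\B_{R'}}G'')<1+\epsilon$.

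Let $G=\sum_{i,l}a_ib_lg_{s_it_l}$. Since $s_iR'\ge R$ and $t_l\delta\le\delta$,
\[
\one_{\B_R}G\le\sum_ia_i(\one_{\B_{R'}}G'')_{s_i},\qquad\one_{\B_\delta}G\ge\sum_lb_l(\one_{\B_\delta}G')_{t_l}.
\]
By Lemma \ref{lem:inv}(ii), $P(\one_{\B_R}G)<1+\epsilon$ and $P(-\one_{\B_\delta}G)<-1+\epsilon$. Passing to a common refinement, we obtain a comb $\rho$ with
\begin{equation}\label{eq:comb}
1-\epsilon\le(\one_{\B_\delta}G)\star\rho\le(\one_{\B_R}G)\star\rho\le1+\epsilon\quad\text{a.e.}
\end{equation}
Refine $\rho$ once more, by the uniform distribution on $N^{-1}\Z^n\cap[0,1)^n$. This preserves \eqref{eq:comb} and makes $\int f\dd\rho$ an average of Riemann sums of mesh $1/N$. So $|\int f\dd\rho-1|\le\epsilon$ for large $N$.

The function $h(x)=\int f(\mu)G(x-\mu)\dd\rho(\mu)$ is a positive sum with integral $\int f\dd\rho$. For $x\in\K$ we have $h(x)=\int f\dd\nu_x$, where $\mathrm{d}\nu_x(\mu)=(\one_{\B_R}G)(x-\mu)\dd\rho(\mu)$. By \eqref{eq:comb}, for almost every $x$ the total mass of $\nu_x$ is within $\epsilon$ of $1$, and its mass outside $\B(x,\delta)$ is at most $2\epsilon$. Therefore $\|f-h\|_{\LL_\infty(\K)}\le\epsilon(2+3\|f\|_{\LL_\infty})$, which proves (U).

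\emph{Necessity.} Local essential boundedness is part of Lemma \ref{lem:test}. Let $I$ be an invariant integral, and take $f,h,\mathcal{N}$ from that lemma. By translation invariance and Lemma \ref{lem:inv}(i),
\[
(1-\epsilon)\inf_{\sigma\le\epsilon}I(\one_{\B_1}g_\sigma)\le\sum_{i\in\mathcal{N}}c_iI(\one_{\B(\mu_i,1)}g_{\theta_i})\le I(\one_{\B_2}h)\le1+\epsilon\lambda(\B_2).
\]
Letting $\epsilon\to0$ gives the left inequality in \eqref{eq:inv}.

For the right inequality, the components outside $\mathcal{N}$ must also be controlled. We do this by averaging $I$ over dilations. If $|u|\le a\one_{\B_r}$, then $|I(u_\sigma)|\le a\lambda(\B_r)$ for all $\sigma$. So Lemma \ref{lem:banach} lets us define $J(u)=\Lim[\sigma\mapsto I(u_\sigma)]$. This is an invariant integral, and $J(u_\theta)=J(u)$ for all $\theta\in\HH$.

Put $M=\sup_rJ(\one_{\B_r}g)$. For each $\theta$ we have $\one_{\B_2}g_\theta\le(\one_{\B_r}g)_\theta$ when $r$ is large, so $J(\one_{\B_2}g_\theta)\le M$. Consequently $1-\epsilon\lambda(\B_2)\le J(\one_{\B_2}h)\le M$ for every $\epsilon$, and $M\ge1$. Finally, $(\one_{\B_r}g)_\sigma\le\one_{\B_1}g_\sigma$ for $\sigma\le1/r$, so $M\le\limsup_{\sigma\to0}I(\one_{\B_1}g_\sigma)$. \qed

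\subsection{Proof of Theorem \ref{thm:kernel} (b) and (c)}

\emph{Sufficiency in (b).} Property (U) is unaffected by changing $g$ on a null set, so let $g$ be locally Riemann integrable. Let $\Theta$ be dense. Fix a PDF $f\in\mathcal{C}_c$, a compact $\K$ and $\epsilon>0$. By Lemma \ref{lem:std}(ii), choose $s>0$ with $\sup|g_s\star f-f|\le\epsilon$.

The law of $(X,s)$, where $X$ has PDF $f$, is a weak limit of uniform distributions on $m$-tuples of points of $\supp f\times\{s\}$. Moving each point by less than $s/(2m)$, we may take the points $\theta_{m,1},\dots,\theta_{m,m}$ in $\Theta$ without changing the limit. They lie in a compact set $\mathbb{T}\subset\HH$ that contains $\supp f\times\{s\}$.

Choose $R$ with $|x-\mu|/\sigma<R$ for all $x\in\K$ and $\theta\in\mathbb{T}$. By Lemma \ref{lem:std}(iii), there are continuous $g^\pm$ with $g^-\le g\le g^+$ on $\B_R$ and $\int_{\B_R}(g^+-g^-)\dd\lambda\le\epsilon$. On $\K$, the mixture $h_m=m^{-1}\sum_ig_{\theta_{m,i}}$ lies between the two functions $m^{-1}\sum_ig^\pm_{\theta_{m,i}}$. These converge to $g_s^\pm\star f$ pointwise by weak convergence, and uniformly on $\K$ by equicontinuity. On $\K$, the two limits enclose $g_s\star f$ and differ by at most $\epsilon\|f\|_{\LL_\infty}$. Hence
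\[
\limsup_{m\to\infty}\ \sup_{\K}|f-h_m|\le\epsilon(1+\|f\|_{\LL_\infty}).
\]

\emph{Part (c).} By Lemma \ref{lem:test}, we may assume that $g$ is locally essentially bounded. Almost surely, the conclusion of Lemma \ref{lem:gen} holds for every finite set of indices, both for the functions $g_{\sigma_i}$ and for the functions $-g_{\sigma_i}$. Fix such an outcome, and suppose that (U) holds.

Take $f$ and $h$ from Lemma \ref{lem:test}, merging any repeated components. Apply Lemma \ref{lem:gen} to the inequalities $h\le f+\epsilon$ and $-h\le-f+\epsilon$, and add the results. This gives $\sum_ic_i(g^*-g_*)_{\theta_i}\le2\epsilon$ a.e.\ on $\B_2$. Integrating and keeping only $i\in\mathcal{N}$, we find
\[
(1-\epsilon)\int_{\B_{1/\epsilon}}(g^*-g_*)\dd\lambda\le2\epsilon\lambda(\B_2).
\]
Letting $\epsilon\to0$ shows that $g^*=g_*=g$ a.e. The function $g^*$ is locally bounded. By semicontinuity and $g_*\le g^*$, it is continuous wherever $g^*=g_*$. So it is a locally Riemann integrable version of $g$, contrary to the hypothesis.

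\emph{Necessity in (b).} In (c), let each positive rational occur infinitely often among the $\sigma_i$, and let the $\mu_i$ be standard Gaussian. Then $\Theta$ is almost surely dense. \qed

\subsection{Proof of Theorem \ref{thm:param} (a)}

\emph{Sufficiency.} Fix a PDF $f\in\mathcal{C}_c$ and $N\in\mathbb{N}$. Put $\epsilon=N^{-2}$ and $b_l=\|f\|_{\LL_\infty}(1-1/(4C_0))^l$. Starting from $h_0=0$, we construct positive sums $h_l$, using only parameters with $\sigma\le\epsilon$ and $\dist(\mu,\supp f)<1$, such that
\begin{equation}\label{eq:iter}
-l\epsilon\le f-h_l\le b_l\quad\text{on }\R^n.
\end{equation}

Given $h_l$, the set $\mathbb{E}=\{f-h_l\ge b_l/2\}$ is a compact subset of $\supp f$. If it is empty, put $h_{l+1}=h_l$. Otherwise, choose $\delta\le\epsilon$ so small that $b_0\delta\le\epsilon$ and $f-h_l\ge b_l/4$ within distance $2\delta$ of $\mathbb{E}$. Take $S$ from Lemma \ref{lem:cover}, and put $h_{l+1}=h_l+b_lS/(4C_0)$.

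The upper bound in \eqref{eq:iter} for $l+1$ holds on $\mathbb{E}$ because $S\ge1$ there, and off $\mathbb{E}$ because $b_l/2\le b_{l+1}$. Within distance $2\delta$ of $\mathbb{E}$ we have $f-h_{l+1}\ge0$, because $S\le C_0$. Elsewhere, $h_{l+1}-h_l\le b_0\delta\le\epsilon$. This completes the induction.

The final sum $h=h_N$ satisfies $\sup|f-h|\le\max\{b_N,1/N\}$, which tends to $0$ as $N\to\infty$. Let $\B$ be a fixed ball containing all points within distance $2$ of $\supp f$. Each component of $h$ has at least the fraction $\int_{\B_{N^2}}g\dd\lambda$ of its mass in $\B$, and $\int_\B h\dd\lambda\to1$. So $\int h\dd\lambda\to1$, and (U) follows.

\emph{Necessity.} Fix $R\ge1$ and $\eta>0$ with $(1+R_0)\Gamma\eta\le1$. Choose nonzero continuous functions $\chi_1,\dots,\chi_N\ge0$, with $\chi_l$ vanishing outside a ball $\B(x_l,\eta)$ centred in $\B_R$, such that $\sum_l\chi_l\le1$ everywhere, with equality on $\B_R$.

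For each $l$, some mixtures converge to $\chi_l/\int\chi_l\dd\lambda$ uniformly on $\B_{R+1}$. By Lemma \ref{lem:loc}, the total weight of their components with $\sigma+|\mu-x_l|>\Gamma\eta$ tends to $0$. By \eqref{eq:decay} and $\Gamma\ge2$, each such component satisfies
\[
g_\theta(x)\le C(\sigma+|x-\mu|)^{-n}\le C\eta^{-n},\qquad x\in\B(x_l,\eta).
\]
Deleting these components and multiplying by $\int\chi_l\dd\lambda$, we obtain a positive sum $S_l$ with $S_l\ge\chi_l-1/(2N)$ on $\R^n$ and $S_l\le\chi_l+1/(2N)$ on $\B_{R+1}$. Write $\sum_lS_l=\sum_\theta v_\theta k_\theta$. Then
\begin{equation}\label{eq:v}
\sum_\theta v_\theta k_\theta\ge\tfrac12\text{ on }\B_R,\qquad\sum_\theta v_\theta k_\theta\le\tfrac32\text{ on }\B_{R+1}.
\end{equation}
Every $\theta$ with $v_\theta>0$ has $\sigma\le\Gamma\eta\le1$ and $\B(\mu,R_0\sigma)\subset\B_{R+1}$.

Consider a box of layer $j$, and let $\mathbb{V}$ be the union of the balls $\B(\mu,R_0\sigma)$ over its points with $v_\theta>0$. Then $\lambda(\mathbb{V})\le C2^{-jn}$, while each of these points has $\int_{\mathbb{V}}k_\theta\dd\lambda\ge\sigma^n/2\ge2^{-(j+1)n-1}$. Integrating the upper bound in \eqref{eq:v} over $\mathbb{V}$ shows that the sum of $v_\theta$ over the box is at most a constant $C'$, independent of $R$ and $\eta$.

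Carry out this construction for $R=1,2,\dots$, each time taking $\eta$ so small that no earlier layer is used again. The sum of the resulting families $v$, divided by $C'$, is admissible. It satisfies \eqref{eq:div} by the lower bound in \eqref{eq:v}. \qed

\subsection{Proof of Theorem \ref{thm:param} (b)}

\emph{Sufficiency.} Condition \eqref{eq:tail} implies $g\in\LL_p$. Let $1/p+1/q=1$ and $u\in\LL_q$. We claim that for almost every $x$, and for every sequence $\theta_i$ with $\sigma_i\to0$ and $a:=\sup_i|x-\mu_i|/\sigma_i<\infty$,
\begin{equation}\label{eq:fatou}
\int ug_{\theta_i}\dd\lambda=\int u(\mu_i+\sigma_iy)g(y)\dd y\longrightarrow u(x).
\end{equation}
If $p=1$, let $x$ be a Lebesgue point of $u$. The uniformly bounded functions $u(\mu_i+\sigma_i\,\cdot)$ converge to $u(x)$ in measure on bounded sets, and \eqref{eq:fatou} follows by dominated convergence. If $p>1$, put
\[
\omega(t)=\Big(t^{-n}\int_{\B(x,t)}|u-u(x)|^q\dd\lambda\Big)^{1/q}.
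\]
By Lemma \ref{lem:std}(iv), $\omega(t)\to0$ as $t\to0$ for almost every $x$. For such $x$, $\omega$ is bounded on $\R_+$, since $u\in\LL_q$. H\"older's inequality on each $\mathbb{D}_j$ gives
\[
\int|u(\mu_i+\sigma_iy)-u(x)|g(y)\dd y\le\sum_{j\ge0}\|g\|_{\LL_p(\mathbb{D}_j)}(2^j+a)^{n/q}\,\omega\big((2^j+a)\sigma_i\big).
\]
This tends to $0$ by \eqref{eq:tail} and dominated convergence, proving the claim.

Suppose that a PDF $f\in\LL_p$ is not in the closure of $\mathcal{M}^g_\Theta$. Lemma \ref{lem:sep} provides $u\in\LL_q$ and $b\in\R$ with $\int ug_\theta\dd\lambda\le b<\int uf\dd\lambda$ for all $\theta\in\Theta$. Since almost every point is a nontangential limit, \eqref{eq:fatou} gives $u\le b$ a.e. Then $\int uf\dd\lambda\le b$, a contradiction.

\emph{Necessity.} Consider the closed sets
\begin{equation}\label{eq:F}
\mathbb{F}_\delta=\{x:|x-\mu|\ge R_0\sigma\text{ for all }\theta\in\Theta\text{ with }\sigma<\delta\}.
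\end{equation}
A point that is not a nontangential limit lies in $\mathbb{F}_{1/l}$ for some $l\in\mathbb{N}$. If such points do not form a null set, then $\lambda(\mathbb{F}_\delta)>0$ for some $\delta$. Choose $\mathbb{E}\subset\mathbb{F}_\delta$ of positive measure, so small that $g$ has mass at most $1/2$ on every set of measure at most $\delta^{-n}\lambda(\mathbb{E})$.

Then $\int_{\mathbb{E}}g_\theta\dd\lambda\le1/2$ for all $\theta\in\Theta$. For $\sigma\ge\delta$ this follows from the size of $\mathbb{E}$, and for $\sigma<\delta$ from the choice of $R_0$. By H\"older's inequality, the PDF $f=\one_{\mathbb{E}}/\lambda(\mathbb{E})$ satisfies $\|f-h\|_{\LL_p}\ge\lambda(\mathbb{E})^{-1/q}/2$ for all $h\in\mathcal{M}^g_\Theta$. \qed

\subsection{Proof of Corollary \ref{cor}}

Admissible families are bounded by $1$, and on a separated set a small positive constant is admissible. So the first assertion follows from Theorem \ref{thm:param}(a). For the second, by Theorem \ref{thm:param}(b), we must show that $\Phi=\infty$ a.e.\ if and only if almost every point is a nontangential limit.

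Suppose that almost every point is a nontangential limit, but $\Phi<\infty$ on a set of positive measure. By Egorov's theorem, the series converges uniformly on a set $\mathbb{F}$ of positive measure. By \eqref{eq:fatou} with $u=\one_{\mathbb{F}}$, there are distinct $\theta_i\in\Theta$ with $\int_{\mathbb{F}}g_{\theta_i}\dd\lambda\to1$. This is impossible, because
\[
\int_{\mathbb{F}}g_{\theta_i}\dd\lambda\le\tfrac12+\lambda(\B_{R_0})\sup_{\mathbb{F}}k_{\theta_i}\longrightarrow\tfrac12.
\]

For the converse we use the classical Marcinkiewicz integral argument \citep[cf.][Chapter I]{Stein}. If the nontangential limits do not have full measure, some set $\mathbb{F}_\delta$ of \eqref{eq:F} contains a compact $\mathbb{F}$ of positive measure. Put $d(y)=\dist(y,\mathbb{F})$. By \eqref{eq:one} and \eqref{eq:far}, the terms of $\Phi$ with $\sigma\ge\delta$ or $d(\mu)\ge1$ have a bounded sum on $\mathbb{F}$.

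Every other term has $\sigma\le d(\mu)<1$, so $\sigma/2\le d(y)\le2d(\mu)$ for $y\in\B(\mu,\sigma/2)$. By \eqref{eq:decay},
\[
\int_{\mathbb{F}}k_\theta\dd\lambda\le C\sigma^\beta d(\mu)^{n-\beta}\le C'\int_{\B(\mu,\sigma/2)}\Big(\frac{\sigma}{d(y)}\Big)^{\beta-n}\dd y.
\]
A point $y$ lies in a bounded number of these balls per layer, and only in balls with $\sigma\le2d(y)$. The integrands therefore have a bounded sum, which vanishes outside the bounded set $\{d\le2\}$. Hence $\int_{\mathbb{F}}\Phi\dd\lambda<\infty$, and $\Phi<\infty$ a.e.\ on $\mathbb{F}$. \qed

\appendix
\section{Technical results}\label{sec:app}

The following known results were used above.

\begin{lem}[Mazur--Orlicz]\label{lem:MO}
Let $P$ be a real sublinear functional on a real vector space, and let $\mathcal{F}$ be a nonempty convex subset. There is a linear functional $I\le P$ with $\inf_{\mathcal{F}}I=\inf_{\mathcal{F}}P$.
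\end{lem}

\begin{lem}[Banach limit]\label{lem:banach}
There is a linear functional $\Lim$ on the bounded functions $\phi:\R_+\to\R$ such that $\Lim\phi(s\,\cdot)=\Lim\phi$ for all $s>0$, and
$\liminf_{\sigma\to0}\phi(\sigma)\le\Lim\phi\le\limsup_{\sigma\to0}\phi(\sigma)$.
\end{lem}

\begin{lem}\label{lem:sep}
Let $p\in[1,\infty)$ and $1/p+1/q=1$. If $f\in\LL_p$ is outside the closure of a nonempty convex set $\mathcal{F}\subset\LL_p$, then some $u\in\LL_q$ satisfies $\sup_{h\in\mathcal{F}}\int uh\dd\lambda<\int uf\dd\lambda$.
\end{lem}

\begin{lem}\label{lem:std}
\begin{itemize}
\item[(i)] The convolution of a function in $\LL_1$ with a function in $\LL_\infty$ is continuous.
\item[(ii)] If $g$ is a PDF and $f\in\mathcal{C}_c$, then $g_\sigma\star f\to f$ uniformly as $\sigma\to0$.
\item[(iii)] If $g$ is locally bounded and a.e.\ continuous, then for all $R,\epsilon>0$ there are continuous functions $g^\pm$ on $\R^n$ with $g^-\le g\le g^+$ on $\B_R$ and $\int_{\B_R}(g^+-g^-)\dd\lambda\le\epsilon$.
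\item[(iv)] If $q\in[1,\infty)$ and $u$ is locally in $\LL_q$, then $t^{-n}\int_{\B(x,t)}|u-u(x)|^q\dd\lambda\to0$ as $t\to0$, for almost every $x$.
\end{itemize}
\end{lem}

\subsection*{Sources for results}

For Lemma \ref{lem:MO}, see \citet[Chapter I]{Simons}. Lemma \ref{lem:banach} is the generalised limit of \citet[Chapter II, \S3]{Banach}, after the substitution $\sigma=e^{-t}$. Lemma \ref{lem:sep} combines Theorems 1.7, 4.11 and 4.14 of \citet{Brezis}; it is also the tool behind Theorem \ref{thm:old}(b). Parts (i) and (ii) of Lemma \ref{lem:std} are in \citet[Chapter 8]{Folland}. Part (iii) is a form of Lebesgue's criterion for Riemann integrability, and part (iv) is the Lebesgue differentiation theorem.

\begin{thebibliography}{99}

\bibitem[Banach(1932)]{Banach} Banach, S. (1932). \emph{Th\'eorie des op\'erations lin\'eaires}. Warsaw.

\bibitem[Bonsall(1987)]{Bonsall} Bonsall, F. F. (1987). Domination of the supremum of a bounded harmonic function by its supremum over a countable subset. \emph{Proc. Edinburgh Math. Soc.}, 30, 471--477.

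\bibitem[Brezis(2010)]{Brezis} Brezis, H. (2010). \emph{Functional Analysis, Sobolev Spaces and Partial Differential Equations}. Springer.

\bibitem[Bui and Laugesen(2005)]{BL} Bui, H.-Q. and Laugesen, R. S. (2005). Affine systems that span Lebesgue spaces. \emph{J. Fourier Anal. Appl.}, 11, 533--556.

\bibitem[Devroye and Wagner(1980)]{DW} Devroye, L. and Wagner, T. J. (1980). The strong uniform consistency of kernel density estimates. In \emph{Multivariate Analysis V}, 59--77. North-Holland.

\bibitem[Dubins and Margolies(1980)]{DM} Dubins, L. E. and Margolies, D. (1980). Naturally integrable functions. \emph{Pacific J. Math.}, 87(2).

\bibitem[Folland(1999)]{Folland} Folland, G. B. (1999). \emph{Real Analysis}, 2nd edition. Wiley.

\bibitem[Gardiner(1993)]{Gardiner} Gardiner, S. J. (1993). Sets of determination for harmonic functions. \emph{Trans. Amer. Math. Soc.}, 338, 233--243.

\bibitem[Gardiner and Pau(2003)]{GP} Gardiner, S. J. and Pau, J. (2003). Approximation on the boundary and sets of determination for harmonic functions. \emph{Illinois J. Math.}, 47, 1115--1136.

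\bibitem[Hayman and Lyons(1990)]{HL} Hayman, W. K. and Lyons, T. J. (1990). Bases for positive continuous functions. \emph{J. London Math. Soc.} (2), 42, 292--308.

\bibitem[Lindsay(1995)]{Lindsay} Lindsay, B. G. (1995). \emph{Mixture Models: Theory, Geometry and Applications}. Institute of Mathematical Statistics.

\bibitem[Lorentz(1948)]{Lorentz} Lorentz, G. G. (1948). A contribution to the theory of divergent sequences. \emph{Acta Math.}, 80, 167--190.

\bibitem[McLachlan and Peel(2000)]{MP} McLachlan, G. J. and Peel, D. (2000). \emph{Finite Mixture Models}. Wiley.

\bibitem[Nguyen(2026)]{N26} Nguyen, H. D. (2026). Characterisations of Kullback--Leibler approximation by finite Gaussian mixtures. arXiv:2604.10899.

\bibitem[Nguyen et~al.(2020)]{N20} Nguyen, T. T., Nguyen, H. D., Chamroukhi, F. and McLachlan, G. J. (2020). Approximation by finite mixtures of continuous density functions that vanish at infinity. \emph{Cogent Math. Stat.}, 7. arXiv:1903.00147.

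\bibitem[Nguyen et~al.(2023)]{N23} Nguyen, T. T., Chamroukhi, F., Nguyen, H. D. and McLachlan, G. J. (2023). Approximation of probability density functions via location-scale finite mixtures in Lebesgue spaces. \emph{Comm. Statist. Theory Methods}, 52. arXiv:2008.09787.

\bibitem[Nguyen et~al.(2025)]{N25} Nguyen, H. D., Nguyen, T. T., Westerhout, J. and Guo, X. (2025). Approximation rates for finite mixtures of location-scale models and fast least-squares estimators. arXiv:2508.10612.

\bibitem[Park and Sandberg(1991)]{PS} Park, J. and Sandberg, I. W. (1991). Universal approximation using radial-basis-function networks. \emph{Neural Comput.}, 3, 246--257.

\bibitem[Rano\v{s}ov\'a(1994)]{R94} Rano\v{s}ov\'a, J. (1994). Sets of determination for parabolic functions on a half-space. \emph{Comment. Math. Univ. Carolin.}, 35, 497--513.

\bibitem[Rano\v{s}ov\'a(1996)]{R96} Rano\v{s}ov\'a, J. (1996). Characterization of sets of determination for parabolic functions on a slab by coparabolic (minimal) thinness. \emph{Comment. Math. Univ. Carolin.}, 37.

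\bibitem[Rudin(1972)]{Rudin} Rudin, W. (1972). Invariant means on $L^\infty$. \emph{Studia Math.}, 44, 219--227.

\bibitem[Simons(2008)]{Simons} Simons, S. (2008). \emph{From Hahn--Banach to Monotonicity}. Springer.

\bibitem[Stein(1970)]{Stein} Stein, E. M. (1970). \emph{Singular Integrals and Differentiability Properties of Functions}. Princeton University Press.

\bibitem[Talagrand(1981)]{T81} Talagrand, M. (1981). Some functions with a unique invariant mean. \emph{Proc. Amer. Math. Soc.}, 82, 253--256.

\bibitem[Talagrand(1982)]{T82} Talagrand, M. (1982). Closed convex hull of set of measurable functions, Riemann-measurable functions and measurability of translations. \emph{Ann. Inst. Fourier}, 32, 39--69.

\end{thebibliography}
\end{document}
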